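\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\LN}{\mathcal{L}_N}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Quantum fluctuation dynamics under collective operator-valued rates:
a short proof with a corrected drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We study $N$ finite-level particles evolving under a GKS--Lindblad generator
with an all-to-all Hamiltonian and with local jumps whose amplitudes are entire
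functions of average operators. Theorem~2 of Fiorelli (arXiv:2402.00792) states
that, for initial states with normal fluctuations and at finite times, quantum
fluctuations evolve by a Gaussian map as $N\to\infty$. We give a short,
self-contained proof for the same generators and states. One coefficient has to
be corrected. The drift matrix is the full Jacobian of the mean-field equations,
whereas the matrix used in that paper omits the derivative of the rates. A
one-pattern Hopfield network shows that the uncorrected formula is false. When
the omitted term vanishes, our formula is exactly the original one. The proof
applies the product rule of the generator to a single exponential. It also gives
an error bound of order $N^{-1/2}$, in a weighted operator norm, on bounded time
intervals.

\section{Introduction}

In many stochastic models of interacting particles, the rate at which one
particle changes its state is set by an average over all the particles. Such a
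process can be written as a quantum master equation in GKS--Lindblad form
\cite{Lindblad,GKS} and then made to compete with a Hamiltonian. The result is an
open quantum system with \emph{collective operator-valued rates}. Open quantum
Hopfield networks \cite{Rotondo} are a motivating example.

Large systems of this kind are described on two scales. Average operators,
normalized by $1/N$, form the macroscopic scale. For the generators considered
here they follow mean-field equations, as proved by Fiorelli, M\"uller,
Lesanovsky and Carollo \cite{FMLC}. Deviations from the averages, normalized by
$1/\sqrt N$, form the mesoscopic scale and become bosonic operators \cite{GVV}.
That such fluctuations follow linearized equations with Gaussian noise goes back
to Kurtz \cite{Kurtz} for classical jump processes, and to Hepp and Lieb
\cite{HL} for reservoir-driven quantum models. Benatti, Carollo, Floreanini and
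Narnhofer \cite{BCFN} derived the mesoscopic dynamics for jump operators that are
linear in collective spins. Kar \cite{Kar} has recently treated continuously
monitored particles with a fixed single-particle measurement operator. For
operator-valued rates, the only derivation we know is Fiorelli's
\cite[Theorem~2]{Fiorelli}, which follows the scheme of \cite{BCFN}. It expands
the action of each part of the generator on a Weyl-like operator in nested
commutators, and it rests on twelve lemmas and on the mean-field theorem.

This paper gives a shorter derivation under the same hypotheses: finite-level
particles, entire rate functions, normal initial fluctuations and finite times.
The formula of \cite{Fiorelli} cannot be proved as it stands, because its drift
matrix lacks a term that is in general nonzero. We prove it with that term
restored, and we give a counterexample to the version without it. The noise
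matrix and the notion of convergence are unchanged. All our comparisons refer to
the arXiv text of February 2024; we have not examined the journal version.

Two observations shorten the proof. First, the generator maps an average operator
\emph{exactly} to an $N$-independent power series in the noncommuting averages.
One Taylor expansion therefore replaces the estimates needed to reorder
operators. Second, the product rule expresses the action of the generator on
$e^{iZ}$ through its action on $Z$ and a quadratic term. If the coefficients of
the fluctuation $Z$ solve the adjoint linearized equation, only the quadratic
term survives the limit.

The other ingredients are known. The final interpolation in time is that of
\cite{BCFN,Fiorelli}. The second-moment bound is an operator form of the Gronwall
argument in \cite{Pickl,CL,FMLC} and \cite[Lemma~7]{Fiorelli}. Measuring errors
against a number operator is customary for bosonic mean-field limits \cite{RS},
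and separating drift from quadratic variation is the classical strategy
\cite{Kurtz}. We prove every estimate that we use.

Sections~\ref{s:model} and~\ref{s:gen} introduce the observables and the
generators. Section~\ref{s:macro} treats average operators, and
Section~\ref{s:meso} states and proves the main theorem. Section~\ref{s:hop}
contains the counterexample. Appendix~\ref{a:lemma} proves one lemma, and
Appendix~\ref{a:coeff} translates our coefficients into those of \cite{Fiorelli}.

\section{Model for the many-body system}\label{s:model}

\subsection{System-average operators}

Each particle carries the algebra $M_d(\mathbb C)$ with $d<\infty$, and $x^{(k)}$
denotes the matrix $x$ acting on particle $k$. For given $N$, all operators below
are matrices acting on the first $N$ particles, and $\|\cdot\|$ is the operator
norm. Put $n=d^2$ and fix a Hermitian basis $v_1,\dots,v_n$ with
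$\tr(v_\alpha v_\beta)=\delta_{\alpha\beta}$. We write
\[
 \bar x=\frac1N\sum_{k=1}^N x^{(k)},\qquad
 m^N_\alpha=\bar v_\alpha,\qquad
 x_r=\sum_\alpha r_\alpha v_\alpha\quad(r\in\R^n).
\]
Note that $\|m^N_\alpha\|\le1$. For $m\in\R^n$ let
\[
 \rho_m=\sum_\alpha m_\alpha v_\alpha,\qquad
 \av{x}_m=\tr(\rho_m x),\qquad
 \sigma_{\alpha\beta}(m)=-i\av{[v_\alpha,v_\beta]}_m .
\]
The vectors $m$ for which $\rho_m$ is a density matrix form a compact set
$\mathcal S\subset[-1,1]^n$.

\subsection{Fluctuation operators and the mesoscopic limit}

Let $\omega$ be a state of the infinite system such that
$\omega(v_\alpha^{(k)})=m_\alpha(0)$ does not depend on $k$. Its fluctuation
operators and local exponentials are
\[
 F^N_\alpha=\sqrt N\,\bigl(m^N_\alpha-m_\alpha(0)\bigr),\qquad
 W^N(r)=e^{i r\cdot F^N}.
\]
Let $W(r)$ be the Weyl operators with
$W(r)W(r')=e^{-\frac i2 r\cdot\sigma(m(0))r'}\,W(r+r')$.

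\begin{definition}\label{d:normal}
Such a state $\omega$ has \emph{normal fluctuations} if
$\sup_N\omega\bigl((F^N_\alpha)^2\bigr)<\infty$ for every $\alpha$, and if there
is a Gaussian state $\Omega$ of the Weyl algebra such that, for all finite
products,
\begin{equation}\label{e:static}
 \lim_{N\to\infty}\omega\bigl(W^N(r_1)\cdots W^N(r_p)\bigr)
 =\Omega\bigl(W(r_1)\cdots W(r_p)\bigr).
\end{equation}
\end{definition}

Both properties concern time zero only, and both belong to the setting of
\cite[Section~2.3]{Fiorelli}. We need no further clustering condition.

\begin{definition}\label{d:meso}
A sequence $A_N$ has \emph{mesoscopic limit} $A$, written
$(m)\text{-}\lim A_N=A$, if
\[
 \lim_{N\to\infty}\omega\bigl(W^N(r_1)\,A_N\,W^N(r_2)\bigr)
 =\Omega\bigl(W(r_1)\,A\,W(r_2)\bigr)
 \qquad\text{for all } r_1,r_2\in\R^n .
\]
\end{definition}

\section{Dynamical generators}\label{s:gen}

Observables evolve by the completely positive unital maps $e^{t\LN}$, where
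\begin{equation}\label{e:gen}
 \LN[A]=i[H,A]+\frac12\sum_J\bigl([J^\dagger,A]J+J^\dagger[A,J]\bigr).
\end{equation}
The sum runs over the $qN$ jump operators $J=J^k_\ell$, with $1\le\ell\le q$ and
$1\le k\le N$, and
\begin{equation}\label{e:HJ}
 H=N\Bigl(\sum_\alpha\epsilon_\alpha m^N_\alpha
   +\sum_{\alpha,\beta}h_{\alpha\beta}\,m^N_\alpha m^N_\beta\Bigr),
 \qquad
 J^k_\ell=j_\ell^{(k)}\,\Gamma_\ell(a_\ell\cdot m^N).
\end{equation}
Here $\epsilon,a_\ell\in\R^n$, $h_{\alpha\beta}=h_{\beta\alpha}^*$ and
$j_\ell\in M_d(\mathbb C)$. We write $h^{\rm R}$ for the entrywise real part of
$h$.

\begin{assumption}\label{as}
Each $\Gamma_\ell$ is a power series with real coefficients and infinite radius
of convergence.
\end{assumption}

This is the class of generators of \cite{Fiorelli}. There
$\Gamma_\ell(a_\ell\cdot m^N)$ is required to be Hermitian, so the coefficients
may be replaced by their real parts. Expanding the commutators in \eqref{e:gen}
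gives Lindblad's product rule \cite{Lindblad},
\begin{equation}\label{e:prod}
 \LN[AB]=\LN[A]\,B+A\,\LN[B]+\sum_J[J^\dagger,A]\,[B,J].
\end{equation}

\subsection{Power series in the average operators}

We use entire series in noncommuting variables $z_1,\dots,z_n$, a standard tool
of multi-operator functional calculus \cite{Taylor}. Let $\E$ consist of the
series $P=\sum_w p_wz_w$, indexed by words $w$ of length $|w|$, such that
\[
 |P|_R=\sum_w|p_w|\,R^{|w|}<\infty\qquad\text{for all }R>0 .
\]
Since $|PP'|_R\le|P|_R|P'|_R$, this is an algebra. Its adjoint reverses words and
conjugates coefficients. A series can be evaluated at the operators $m^N$, with
$\|P(m^N)\|\le|P|_1$, or at a point $m\in\R^n$, which gives a smooth function
$P(m)$. Both evaluations preserve products and adjoints.

For $y\in M_d(\mathbb C)$, the series $z(y)=\sum_\alpha\tr(yv_\alpha)z_\alpha$
evaluates to $\bar y$ and to $\av y_m$. For a matrix $x$, define $\delta_x$ by
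$\delta_xz_\alpha=z([x,v_\alpha])$ and the Leibniz rule. A word of length $k$
produces $k\le2^k$ terms, so $|\delta_xP|_R\le C_x|P|_{2R}$ and $\delta_x$ maps
$\E$ to itself. Moreover,
\begin{equation}\label{e:delta}
 [N\bar x,P(m^N)]=(\delta_xP)(m^N),\qquad
 (\delta_xP)(m)=\sum_\alpha\partial_\alpha P(m)\,\av{[x,v_\alpha]}_m .
\end{equation}
Both identities hold for $P=z_\alpha$. They extend to words by the Leibniz rule,
and to $\E$ by absolute convergence.

\begin{lemma}\label{l:taylor}
Let $P\in\E$, $m\in\mathcal S$ and $y_\alpha=m^N_\alpha-m_\alpha$. There are
operators $B_{\alpha\beta}$ with $\sum_{\alpha,\beta}\|B_{\alpha\beta}\|\le|P|_3$
such that
\[
 P(m^N)=P(m)+\sum_\alpha\partial_\alpha P(m)\,y_\alpha
 +\sum_{\alpha,\beta}y_\alpha B_{\alpha\beta}\,y_\beta .
\]
\end{lemma}

\begin{proof}
Substitute $m^N_\alpha=m_\alpha+y_\alpha$ in each word and multiply out. The
terms with no factor $y$, and those with one, give the first two summands. Since
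the $m_\alpha$ are scalars, every other term begins with some $y_\alpha$ and ends
with some $y_\beta$. Collect the remaining factors in $B_{\alpha\beta}$. As
$|m_\alpha|\le1$ and $\|y_\alpha\|\le2$, the word $w$ contributes at most
$|p_w|(1+2)^{|w|}$ to the sum of the norms.
\end{proof}

\section{Dynamics at the macroscopic scale}\label{s:macro}

For $m\in\R^n$, abbreviate $\Gamma_\ell=\Gamma_\ell(a_\ell\cdot m)$ and
$\Gamma'_\ell=\Gamma'_\ell(a_\ell\cdot m)$. Define a single-particle
GKS--Lindblad generator by
\[
 L_m[x]=i[H_m,x]+\sum_\ell\Gamma_\ell^2\,\mathcal D^{\rm Loc}_\ell[x],
\]
where
\[
 H_m=\sum_\alpha(\epsilon+2h^{\rm R}m)_\alpha v_\alpha,\qquad
 \mathcal D^{\rm Loc}_\ell[x]
 =\tfrac12\bigl([j_\ell^\dagger,x]j_\ell+j_\ell^\dagger[x,j_\ell]\bigr).
\]
The mean-field equations are
\begin{equation}\label{e:mf}
 \dot m=f(m),\qquad f_\alpha(m)=\av{L_m[v_\alpha]}_m .
\end{equation}
For $m(0)\in\mathcal S$ they have a unique local solution, since $f$ is smooth.
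Along this solution $\rho_{m(t)}$ solves the linear master equation
$\dot\rho=L^*_{m(t)}[\rho]$, which preserves density matrices. Hence $m(t)$ stays
in the compact set $\mathcal S$ and exists for all $t\ge0$.

The \emph{drift matrix} is the Jacobian of $f$,
\begin{equation}\label{e:Q}
 Q_{\alpha\beta}(m)=\partial_\beta f_\alpha(m).
\end{equation}
The \emph{noise matrix} is the real symmetric matrix $D(m)$ defined by
\begin{equation}\label{e:D}
 r\cdot D(m)\,r=\sum_\ell\av{\kappa_\ell^\dagger\kappa_\ell}_m,\qquad
 \kappa_\ell=\Gamma_\ell\,[x_r,j_\ell]
 +i\,\Gamma'_\ell\,\bigl(r\cdot\sigma(m)a_\ell\bigr)\,j_\ell .
\end{equation}
On $\mathcal S$ both matrices are bounded, and $D\ge0$.

The next lemma contains all that we need to know about the form \eqref{e:HJ} of
the generator. Its identities are exact for every $N$.

\begin{lemma}\label{l:exact}
Let Assumption~\ref{as} hold and let $x=x_r$. There are $N$-independent series
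$P_r,K_r\in\E$, respectively linear and quadratic in $r$, such that
\begin{align}
 \LN[\bar x]&=P_r(m^N), & P_r(m)&=r\cdot f(m),\label{e:P}\\
 \frac1N\sum_J[N\bar x,J]^\dagger[N\bar x,J]&=K_r(m^N), &
 K_r(m)&=r\cdot D(m)\,r,\label{e:K}
\end{align}
for all $m\in\R^n$. Moreover, with $C$ independent of $N$, $J$ and $r$,
\begin{equation}\label{e:comm}
 \|[N\bar x,J]\|\le C|r|,\qquad \|[N\bar x,[N\bar x,J]]\|\le C|r|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The series
$E=\sum_\alpha\epsilon_\alpha z_\alpha+\sum_{\alpha,\beta}h_{\alpha\beta}z_\alpha z_\beta$
and $g_\ell=\Gamma_\ell(a_\ell\cdot z)$ belong to $\E$. We have $H=NE(m^N)$ and
$J^k_\ell=j_\ell^{(k)}g_\ell(m^N)$. By \eqref{e:delta},
\begin{equation}\label{e:dJ}
 [N\bar x,J^k_\ell]
 =[x,j_\ell]^{(k)}\,g_\ell(m^N)+j_\ell^{(k)}\,(\delta_xg_\ell)(m^N),
 \qquad
 (\delta_xg_\ell)(m)=i\,\Gamma'_\ell\;r\cdot\sigma(m)a_\ell .
\end{equation}
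A second commutator with $N\bar x$ gives four terms of the same kind, each a
single-site matrix times an $N$-independent series in $m^N$. This proves
\eqref{e:comm}.

Write $\re A=(A+A^\dagger)/2$. Since $x$ is Hermitian,
\[
 \LN[\bar x]=-i[N\bar x,E(m^N)]+\re\frac1N\sum_JJ^\dagger[N\bar x,J].
\]
Insert \eqref{e:dJ}. The two factors that depend on $k$ are adjacent, so the sum
over $k$ turns their product into an average operator. Thus
$\LN[\bar x]=P_r(m^N)$ with
\[
 P_r=-i\,\delta_xE+\sum_\ell\re\Bigl(
 g_\ell\,z\bigl(j_\ell^\dagger[x,j_\ell]\bigr)\,g_\ell
 +g_\ell\,z\bigl(j_\ell^\dagger j_\ell\bigr)\,\delta_xg_\ell\Bigr).
\]
Now evaluate at $m\in\R^n$. By \eqref{e:delta}, the term $-i\delta_xE$ gives
$\av{i[H_m,x]}_m$. The first term in the bracket has real part
$\Gamma_\ell^2\av{\mathcal D^{\rm Loc}_\ell[x]}_m$. The second is purely
imaginary by \eqref{e:dJ} and drops out. This proves \eqref{e:P}.

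For \eqref{e:K}, put $(y_{\ell1},g_{\ell1})=([x,j_\ell],g_\ell)$ and
$(y_{\ell2},g_{\ell2})=(j_\ell,\delta_xg_\ell)$. The same summation over $k$
gives the first identity, with
\[
 K_r=\sum_\ell\sum_{b,c=1}^2
 g_{\ell b}^\dagger\;z\bigl(y_{\ell b}^\dagger y_{\ell c}\bigr)\;g_{\ell c}.
\]
The second identity follows because $\sum_bg_{\ell b}(m)\,y_{\ell b}=\kappa_\ell$.
\end{proof}

\section{Dynamics at the mesoscopic scale}\label{s:meso}

Fix a solution of \eqref{e:mf} with $m(0)\in\mathcal S$, and write $Q_t=Q(m(t))$
and $D_t=D(m(t))$. From now on times lie in a fixed interval $[0,T]$, and the
vectors $r$ lie in a fixed bounded set. Constants $C$ depend only on $T$, on that
set and on the $N$-independent data in \eqref{e:HJ}. Define
\[
 F_\alpha(t)=\sqrt N\,\bigl(m^N_\alpha-m_\alpha(t)\bigr),\qquad
 W^N_t(r)=e^{ir\cdot F(t)},\qquad
 \Nn_t=\one+\sum_\alpha F_\alpha(t)^2 ,
\]
so that $W^N_0=W^N$. We measure errors in the norm
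\[
 \|A\|_t=\bigl\|\Nn_t^{-1/2}A\,\Nn_t^{-1/2}\bigr\|,
\]
and $O_t(\varepsilon)$ denotes an operator $A$ with $\|A\|_t\le C\varepsilon$.
Since $\Nn_t^{-1/2}$ and $F_\alpha(t)\Nn_t^{-1/2}$ are contractions,
\begin{equation}\label{e:basic}
 \|A\|_t\le\|A\|,\qquad \|F_\alpha(t)\|_t\le1,\qquad
 \|F_\alpha(t)\,A\,F_\beta(t)\|_t\le\|A\| .
\end{equation}

For a time-dependent operator put $\G[A_t]=\partial_tA_t+\LN[A_t]$, so that
\begin{equation}\label{e:total}
 \frac{d}{dt}\,e^{t\LN}[A_t]=e^{t\LN}\bigl[\G[A_t]\bigr].
\end{equation}
As $\partial_t$ is a derivation, the product rule \eqref{e:prod} also holds with
$\G$ in place of $\LN$. We have
$\G[F_\alpha]=\sqrt N\,\bigl(\LN[m^N_\alpha]-f_\alpha(m(t))\bigr)$. Applying
Lemma~\ref{l:taylor} to \eqref{e:P} therefore gives
\begin{equation}\label{e:drift}
 \G[F_\alpha]=\sum_\gamma(Q_t)_{\alpha\gamma}F_\gamma
 +\frac1{\sqrt N}\sum_{\beta,\gamma}F_\beta B^\alpha_{\beta\gamma}F_\gamma,
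 \qquad\|B^\alpha_{\beta\gamma}\|\le C .
\end{equation}
By \eqref{e:basic}, the last term is $O_t(N^{-1/2})$. Likewise
$[r\cdot F,J]=N^{-1/2}[N\bar x_r,J]$, so Lemma~\ref{l:taylor} applied to
\eqref{e:K} gives
\begin{equation}\label{e:noise}
 \sum_J[J^\dagger,r\cdot F]\,[r\cdot F,J]=r\cdot D_t\,r+O_t(N^{-1/2}).
\end{equation}

\subsection{Dynamics of the local exponentials}

Errors stay small when they are multiplied by local exponentials or evolved in
time. This is the content of the following lemma, proved in
Appendix~\ref{a:lemma}.

\begin{lemma}\label{l:weight}
Under Assumption~\ref{as}, every operator $A$ satisfies
\[
 \text{\rm(i)}\quad\|W^N_t(r)\,A\,W^N_t(r')\|_t\le C\|A\|_t,
 \qquad\qquad
 \text{\rm(ii)}\quad\|e^{t\LN}[A]\|_0\le C\|A\|_t .
\]
\end{lemma}

We can now compute the action of $\G$ on a local exponential.

\begin{proposition}\label{p:exp}
Let Assumption~\ref{as} hold, let $r_s$ solve $\dot r_s=-Q_s^{\mathsf T}r_s$, and
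put $Z_s=r_s\cdot F(s)$. Then
\[
 \G[Z_s]=O_s(N^{-1/2}),\qquad
 \G[e^{iZ_s}]=-\tfrac12\,(r_s\cdot D_sr_s)\,e^{iZ_s}+O_s(N^{-1/2}).
\]
\end{proposition}

\begin{proof}
By \eqref{e:drift},
$\G[Z_s]=(\dot r_s+Q_s^{\mathsf T}r_s)\cdot F(s)+O_s(N^{-1/2})$, which is the
first claim.

Write $Z=Z_s$ and $U_u=e^{iuZ}=W^N_s(ur_s)$ for $0\le u\le1$. The product rule,
applied to $\partial_uU_u=iZU_u$, gives
\[
 \partial_u\G[U_u]=iZ\,\G[U_u]+i\,\G[Z]\,U_u+i\sum_J[J^\dagger,Z]\,[U_u,J].
\]
This is a linear equation for $\G[U_u]$, with $\G[U_0]=0$. Variation of constants
yields the exact formula
\begin{equation}\label{e:ito}
 \G[e^{iZ}]=i\int_0^1U_{1-u}\Bigl(\G[Z]
 +\sum_J[J^\dagger,Z]\,\bigl(U_uJU_u^\dagger-J\bigr)\Bigr)U_u\,du .
\end{equation}
By \eqref{e:comm} and Taylor's formula in $u$,
\[
 \|[J^\dagger,Z]\|\le\frac C{\sqrt N},\qquad
 \bigl\|U_uJU_u^\dagger-J-iu[Z,J]\bigr\|
 \le\tfrac12\|[Z,[Z,J]]\|\le\frac CN .
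\]
There are $qN$ jump operators, so the sum in \eqref{e:ito} equals
$iu\sum_J[J^\dagger,Z][Z,J]$ up to an operator of norm at most $CN^{-1/2}$. By
\eqref{e:noise} and the first claim, the large bracket in \eqref{e:ito} is
therefore $iu\,(r_s\cdot D_sr_s)+O_s(N^{-1/2})$. The second claim follows from
Lemma~\ref{l:weight}(i) and $\int_0^1u\,du=\frac12$.
\end{proof}

Let $X_t$ solve $\dot X_t=Q_tX_t$ with $X_0=\one$, and put
\begin{equation}\label{e:XY}
 X_{t,s}=X_tX_s^{-1},\qquad
 Y_t=\int_0^tX_{t,s}\,D_s\,X_{t,s}^{\mathsf T}\,ds .
\end{equation}
In \cite{Fiorelli} the fluctuations at time $t$ are centered at their exact
finite-$N$ means. To cover that convention we also define, for a state $\omega$,
\[
 \widetilde W^N_t(r)=\exp\Bigl(i\sqrt N\sum_\alpha r_\alpha
 \bigl(m^N_\alpha-\omega(e^{t\LN}[m^N_\alpha])\bigr)\Bigr).
\]

\begin{theorem}\label{t:main}
Let $\LN$ be given by \eqref{e:gen} and \eqref{e:HJ}, let Assumption~\ref{as}
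hold, and let $m(0)\in\mathcal S$. Define $X_t$ and $Y_t$ by \eqref{e:XY}, with
the drift \eqref{e:Q} and the noise \eqref{e:D}.
\begin{enumerate}
\item[\rm(a)] For all finite $T$ and $r_{\max}$ there is a constant $C$ such
that, for all $N$, $0\le t\le T$ and $|r|\le r_{\max}$,
\[
 \Bigl\|e^{t\LN}\bigl[W^N_t(r)\bigr]
 -e^{-\frac12r\cdot Y_tr}\,W^N(X_t^{\mathsf T}r)\Bigr\|_0\le\frac C{\sqrt N}.
\]
\item[\rm(b)] If $\omega$ has normal fluctuations and single-particle averages
$m(0)$, then for all $t\ge0$ and $r\in\R^n$,
\[
 (m)\text{-}\!\lim_{N\to\infty}e^{t\LN}\bigl[\widetilde W^N_t(r)\bigr]
 =\Phi_t[W(r)]:=e^{-\frac12r\cdot Y_tr}\,W(X_t^{\mathsf T}r).
\]
The same holds with $W^N_t$ in place of $\widetilde W^N_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $t$ and put $r_s=X_{t,s}^{\mathsf T}r$ for $0\le s\le t$. These vectors
solve $\dot r_s=-Q_s^{\mathsf T}r_s$, and they are uniformly bounded because $Q$
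is bounded on $\mathcal S$. Let $Z_s=r_s\cdot F(s)$ and
$\phi(s)=\frac12\int_s^tr_\tau\cdot D_\tau r_\tau\,d\tau\ge0$. By
\eqref{e:total}, Proposition~\ref{p:exp} and Lemma~\ref{l:weight}(ii),
\[
 \frac d{ds}\Bigl(e^{-\phi(s)}\,e^{s\LN}[e^{iZ_s}]\Bigr)
 =e^{-\phi(s)}\,e^{s\LN}\Bigl[\G[e^{iZ_s}]
 +\tfrac12(r_s\cdot D_sr_s)\,e^{iZ_s}\Bigr]=O_0(N^{-1/2}).
\]
Integrate over $[0,t]$, and use $r_t=r$, $r_0=X_t^{\mathsf T}r$, $\phi(t)=0$ and
$\phi(0)=\frac12r\cdot Y_tr$.

(b) The positive functional $B\mapsto\omega(\Nn_0^{1/2}B\,\Nn_0^{1/2})$ has norm
$\omega(\Nn_0)$. Hence
\begin{equation}\label{e:state}
 |\omega(A)|\le\omega(\Nn_0)\,\|A\|_0 ,
\end{equation}
and $\omega(\Nn_0)$ is bounded in $N$ by Definition~\ref{d:normal}. By
\eqref{e:state} and Lemma~\ref{l:weight}(i), the difference in (a) has mesoscopic
limit zero. By \eqref{e:static}, $W^N(X_t^{\mathsf T}r)$ has mesoscopic limit
$W(X_t^{\mathsf T}r)$. This proves the statement for $W^N_t$.

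Finally, $\widetilde W^N_t(r)=e^{-i\theta_N}W^N_t(r)$ with
$\theta_N=\omega(e^{t\LN}[Z_t])$. Since $\omega(Z_0)=0$, equation \eqref{e:total}
gives
\[
 \theta_N=\int_0^t\omega\bigl(e^{s\LN}[\G[Z_s]]\bigr)\,ds .
\]
Proposition~\ref{p:exp}, Lemma~\ref{l:weight}(ii) and \eqref{e:state} show that
$|\theta_N|\le C\,\omega(\Nn_0)\,N^{-1/2}$, which tends to zero.
\end{proof}

In particular, the covariance $\Sigma$ of $\Omega$ is carried to the covariance
$\Sigma_t=X_t\Sigma X_t^{\mathsf T}+Y_t$ of the Gaussian characteristic function
$r\mapsto\Omega(\Phi_t[W(r)])$. It solves
\begin{equation}\label{e:cov}
 \dot\Sigma_t=Q_t\Sigma_t+\Sigma_tQ_t^{\mathsf T}+D_t .
\end{equation}

\subsection{Relation to the earlier formula}

Theorem~2 of \cite{Fiorelli} is statement (b) with a drift matrix that we call
$Q^{\rm F}$. Appendix~\ref{a:coeff} shows that its noise matrix equals our $D$,
and that
\begin{equation}\label{e:diff}
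 Q(m)-Q^{\rm F}(m)
 =2\sum_\ell\Gamma_\ell\Gamma'_\ell\,(M_\ell m)\,a_\ell^{\mathsf T},
 \qquad\text{where}\quad
 \mathcal D^{\rm Loc}_\ell[v_\alpha]=\sum_\beta(M_\ell)_{\alpha\beta}v_\beta .
\end{equation}
This term is the response of the rates to a fluctuation of the averages. Whenever
it vanishes along the mean-field trajectory, for instance for constant rates,
Theorem~\ref{t:main}(b) is literally the statement of \cite{Fiorelli}.

The term is lost in the last step of the proof in \cite{Fiorelli}, where five
contributions are argued to vanish. The first of them contains
$\sqrt N\,\bigl[\Gamma_\ell^2(a_\ell\cdot m^N)-\Gamma_\ell^2(a_\ell\cdot m(s))\bigr]$
and is estimated without the factor $\sqrt N$. By Lemma~\ref{l:taylor}, this
operator equals $2\Gamma_\ell\Gamma_\ell'\,a_\ell\cdot F(s)+O_s(N^{-1/2})$, so it
contributes to the limit.

\section{Application to a quantum Hopfield-like network}\label{s:hop}

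We now show that the correction \eqref{e:diff} is necessary. Consider the network
of \cite[Section~6]{Fiorelli} with the single pattern $(1,\dots,1)$. With Pauli
matrices $\hat\sigma_a$, transverse field $\eta$ and inverse temperature $\beta$,
it is defined by
\[
 H=\eta\sum_k\hat\sigma_x^{(k)},\qquad
 J^k_\pm=\frac1{\sqrt2}\,\hat\sigma_\pm^{(k)}\,e^{\pm\beta\mu^N_z/2},\qquad
 \mu^N_z=\frac1N\sum_k\hat\sigma_z^{(k)} .
\]
Assumption~\ref{as} holds. For $\mu_a=\av{\hat\sigma_a}_m$, the mean-field
equations are
\begin{align*}
 \dot\mu_x&=-\tfrac12\mu_x\cosh(\beta\mu_z),\\
 \dot\mu_y&=-2\eta\mu_z-\tfrac12\mu_y\cosh(\beta\mu_z),\\
 \dot\mu_z&=2\eta\mu_y-\mu_z\cosh(\beta\mu_z)+\sinh(\beta\mu_z).
\end{align*}
Let $\omega$ be the product of maximally mixed states. It has normal
fluctuations: the second moments do not depend on $N$, and for traceless
Hermitian $x_1,\dots,x_p$,
\[
 \Bigl(\tfrac12\tr\bigl(e^{ix_1/\sqrt N}\cdots e^{ix_p/\sqrt N}\bigr)\Bigr)^N
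 \longrightarrow\exp\Bigl(-\tfrac14\tr\bigl[(x_1+\dots+x_p)^2\bigr]\Bigr).
\]
The mean-field solution is $\mu=0$. At this point $\sigma(m)=0$, and the
component along the identity decouples. For the fluctuations of
$(\hat\sigma_x,\hat\sigma_y,\hat\sigma_z)$, equations \eqref{e:Q} and \eqref{e:D}
give
\[
 Q=\begin{pmatrix}-\frac12&0&0\\0&-\frac12&-2\eta\\0&2\eta&\beta-1\end{pmatrix},
 \qquad
 D=\begin{pmatrix}1&0&0\\0&1&0\\0&0&2\end{pmatrix},
 \qquad\Sigma=\one .
\]
The matrix $Q^{\rm F}$ has $-1$ in place of $\beta-1$.

Take $\eta=0$ and $\beta=1$. Theorem~\ref{t:main}(b) gives
\[
 \lim_{N\to\infty}\omega\Bigl(e^{t\LN}\bigl[e^{i\lambda\sqrt N\mu^N_z}\bigr]\Bigr)
 =e^{-\frac12\lambda^2(1+2t)}\qquad(\lambda\in\R).
\]
The two centerings coincide here, by spin-flip symmetry. With $Q^{\rm F}$, the
variance $1+2t$ would be replaced by $e^{-2t}+2\int_0^te^{-2s}\,ds=1$. The
uncorrected formula is therefore false in this example for every $t>0$.

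The value $\beta-1$ can be checked independently. For $\eta=0$ the magnetization
is a classical birth--death chain, for which the diffusion approximation of
\cite{Kurtz} has drift coefficient $\beta-1$ and noise $2$. Also, the lower
$2\times2$ block of $Q$ is the matrix used in \cite[Appendix~B]{Fiorelli} to
decide the stability of the paramagnetic solution.

\section{Conclusions}

For finite-level particles with entire collective rates and normal initial
fluctuations, the mesoscopic dynamics at finite times is the Gaussian map of
Theorem~\ref{t:main}. Its drift is the Jacobian of the mean-field equations, and
its noise comes from the quadratic term in the product rule. The Hamiltonian and
the dissipator never have to be expanded separately on an exponential, because
formula \eqref{e:ito} reduces their joint action to Lemma~\ref{l:exact}.

The stationary correlations reported in \cite{Fiorelli} for Hopfield-like
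networks were computed from \eqref{e:cov} with $Q^{\rm F}$ in place of $Q$. They
should be recomputed with the corrected drift, which we have not done here.

\appendix

\section{Lemma for the mesoscopic dynamics}\label{a:lemma}

\begin{proof}[Proof of Lemma~\ref{l:weight}]
(i) Let $W=W^N_t(r)$ and $F_\alpha=F_\alpha(t)$. Then
\[
 \|WF_\alpha W^\dagger-F_\alpha\|\le\|[r\cdot F,F_\alpha]\|
 =\bigl\|\overline{[x_r,v_\alpha]}\bigr\|\le C .
\]
Hermitian operators satisfy $(A+B)^2\le2A^2+2B^2$, so
$W\Nn_tW^\dagger\le C\Nn_t$. Hence $\|\Nn_t^{-1/2}W\Nn_t^{1/2}\|\le C$. Applying
this to $-r'$ and taking adjoints gives
$\|\Nn_t^{1/2}W^N_t(r')\Nn_t^{-1/2}\|\le C$. These two bounds imply (i).

(ii) Since $\|F_\beta\|\le2\sqrt N$, equation \eqref{e:drift} can be written as
$\G[F_\alpha]=\sum_\gamma A_{\alpha\gamma}F_\gamma$ with
$\|A_{\alpha\gamma}\|\le C$. The operator $\G[F_\alpha]$ is Hermitian, so the
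product rule gives
\[
 \G[\Nn_t]=2\re\sum_{\alpha,\gamma}F_\alpha A_{\alpha\gamma}F_\gamma
 +\sum_\alpha\sum_J[J^\dagger,F_\alpha]\,[F_\alpha,J].
\]
By \eqref{e:basic} and \eqref{e:noise}, this Hermitian operator is $O_t(1)$. Thus
$\G[\Nn_t]\le C\Nn_t$. By \eqref{e:total} and the positivity of $e^{t\LN}$, the
operator $e^{-Ct}e^{t\LN}[\Nn_t]$ is nonincreasing in $t$. Therefore
\begin{equation}\label{e:gron}
 e^{t\LN}[\Nn_t]\le e^{Ct}\,\Nn_0 .
\end{equation}
A completely positive map $\Psi$ between matrix algebras satisfies
$\|\Psi[B]\|\le\|\Psi[\one]\|\,\|B\|$ for all $B$ \cite{Paulsen}. Apply this to
\[
 \Psi[B]=\Nn_0^{-1/2}\,e^{t\LN}\bigl[\Nn_t^{1/2}B\,\Nn_t^{1/2}\bigr]\,\Nn_0^{-1/2},
 \qquad B=\Nn_t^{-1/2}A\,\Nn_t^{-1/2}.
\]
By \eqref{e:gron}, $\|\Psi[\one]\|\le e^{CT}$, which proves (ii).
\end{proof}

Dividing \eqref{e:gron} by $N$ and taking expectations also recovers the
mean-field theorem of \cite{FMLC}, restated as \cite[Theorem~1]{Fiorelli}.

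\section{Explicit form of the drift and noise matrices}\label{a:coeff}

This appendix serves only for the comparison with \cite{Fiorelli}, where our
vectors $a_\ell$ are called $\vec r_\ell$.

\subsection{Drift}

Let $\mathsf f(m)$ be the matrix of $L_m$, so that
$L_m[v_\alpha]=\sum_\beta\mathsf f_{\alpha\beta}(m)v_\beta$ and
$f(m)=\mathsf f(m)\,m$. This matrix is denoted by $\vec f$ in the statement of
\cite[Theorem~2]{Fiorelli}. It appears as $\tilde B+iA+\Gamma^2M$ in the proof of
that theorem, and it is written out for the Hopfield network in Appendix~B of the
same paper. The drift used there is thus
\[
 Q^{\rm F}=\mathsf f-i\sigma\,(2ih^{\rm R})=\mathsf f+2\sigma h^{\rm R}.
\]
In $f_\alpha(m)=\av{L_m[v_\alpha]}_m$, the variable $m$ enters through $\rho_m$,
through $H_m$ and through the rates. Differentiating these in turn gives
\[
 \partial_\beta f_\alpha=\mathsf f_{\alpha\beta}
 +2\sum_\gamma\av{i[v_\gamma,v_\alpha]}_m\,h^{\rm R}_{\gamma\beta}
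 +2\sum_\ell\Gamma_\ell\Gamma'_\ell\,(M_\ell m)_\alpha\,a_{\ell\beta}.
\]
Since $\av{i[v_\gamma,v_\alpha]}_m=\sigma_{\alpha\gamma}$, this is
\eqref{e:diff}.

\subsection{Noise}

Define $c_\ell\in\R^n$ by $j_\ell^\dagger j_\ell=x_{c_\ell}$. For Hermitian $x$
one has $[x,j]^\dagger j-j^\dagger[x,j]=-[x,j^\dagger j]$. Expanding \eqref{e:D}
with this identity gives
\[
 \av{\kappa_\ell^\dagger\kappa_\ell}_m
 =\Gamma_\ell^2\,\av{[x_r,j_\ell^\dagger][j_\ell,x_r]}_m
 +(\Gamma_\ell')^2\av{j_\ell^\dagger j_\ell}_m\,(r\cdot\sigma a_\ell)^2
 +\Gamma_\ell\Gamma'_\ell\,(r\cdot\sigma a_\ell)(r\cdot\sigma c_\ell).
\]
Hence $D=\sigma S^{\rm sym}\sigma^{\mathsf T}+\sum_\ell\Gamma_\ell^2G_\ell^{\rm sym}$,
where ``sym'' denotes the symmetric part and
\[
 S=\sum_\ell\Bigl((\Gamma_\ell')^2\av{j_\ell^\dagger j_\ell}_m\,
 a_\ell a_\ell^{\mathsf T}+\Gamma_\ell\Gamma'_\ell\,a_\ell c_\ell^{\mathsf T}\Bigr),
 \qquad
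 (G_\ell)_{\alpha\beta}=\av{[v_\alpha,j_\ell^\dagger][j_\ell,v_\beta]}_m .
\]
These are the matrices of \cite[Proposition~1]{Fiorelli} evaluated at $m$, so the
two noise matrices agree.

\begin{thebibliography}{99}

\bibitem{Lindblad}
G.~Lindblad. On the generators of quantum dynamical semigroups.
\emph{Commun. Math. Phys.}, 48:119--130, 1976.

\bibitem{GKS}
V.~Gorini, A.~Kossakowski, and E.~C.~G. Sudarshan. Completely positive dynamical
semigroups of $N$-level systems. \emph{J. Math. Phys.}, 17:821--825, 1976.

\bibitem{Rotondo}
P.~Rotondo, M.~Marcuzzi, J.~P. Garrahan, I.~Lesanovsky, and M.~M\"uller. Open
quantum generalisation of Hopfield neural networks.
\emph{J. Phys. A: Math. Theor.}, 51:115301, 2018.

\bibitem{FMLC}
E.~Fiorelli, M.~M\"uller, I.~Lesanovsky, and F.~Carollo. Mean-field dynamics of
open quantum systems with collective operator-valued rates: validity and
application. \emph{New J. Phys.}, 25:083010, 2023.

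\bibitem{GVV}
D.~Goderis, A.~Verbeure, and P.~Vets. Non-commutative central limits.
\emph{Probab. Theory Relat. Fields}, 82:527--544, 1989.

\bibitem{Kurtz}
T.~G. Kurtz. Limit theorems for sequences of jump Markov processes approximating
ordinary differential processes. \emph{J. Appl. Probab.}, 8:344--356, 1971.

\bibitem{HL}
K.~Hepp and E.~H. Lieb. Phase transitions in reservoir-driven open systems with
applications to lasers and superconductors. \emph{Helv. Phys. Acta},
46:573--603, 1973.

\bibitem{BCFN}
F.~Benatti, F.~Carollo, R.~Floreanini, and H.~Narnhofer. Quantum spin chain
dissipative mean-field dynamics. \emph{J. Phys. A: Math. Theor.}, 51:325001,
2018. arXiv:1807.08323.

\bibitem{Kar}
S.~Kar. A dynamic central limit theorem for mean-field quantum filtering.
arXiv:2609.13346, 2026.

\bibitem{Fiorelli}
E.~Fiorelli. Quantum fluctuation dynamics of open quantum systems with collective
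operator-valued rates, and applications to Hopfield-like networks.
arXiv:2402.00792, February 2024. Journal version:
\emph{J. Phys. A: Math. Theor.}, 57, 2024.

\bibitem{Pickl}
P.~Pickl. A simple derivation of mean field limits for quantum systems.
\emph{Lett. Math. Phys.}, 97:151--164, 2011.

\bibitem{CL}
F.~Carollo and I.~Lesanovsky. Exactness of mean-field equations for open Dicke
models with an application to pattern retrieval dynamics.
\emph{Phys. Rev. Lett.}, 126:230601, 2021.

\bibitem{RS}
I.~Rodnianski and B.~Schlein. Quantum fluctuations and rate of convergence
towards mean field dynamics. \emph{Commun. Math. Phys.}, 291:31--61, 2009.

\bibitem{Taylor}
J.~L. Taylor. A general framework for a multi-operator functional calculus.
\emph{Adv. Math.}, 9:183--252, 1972.

\bibitem{Paulsen}
V.~Paulsen. \emph{Completely Bounded Maps and Operator Algebras}, Chapters 2
and~3. Cambridge University Press, 2002.

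\end{thebibliography}

\end{document}
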